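# The strength of temporal induction: From clocked 2-sequents to bounded arithmetic

Claude

*Autonomous unpublished manuscript*

> **Abstract:** We determine the strength of the 2-sequent calculi for linear temporal logic of Martini, Masini and Zorzi, when they are given a binary clock and proofs may share subformulas and sequents. Consider sequents stating that a Boolean property of the clock eventually holds. For these, proofs whose cuts nest Until at most $k$ times are polynomially equivalent to proofs in the quantified propositional calculus $G_{k+1}$, the counterpart of Buss's theory $T^{k+1}_2$. Unrestricted nesting gives the full calculus $G$, and past operators make no difference. In particular, extracting a witness from an Until-free proof is PLS-complete. If an uninterpreted Boolean function is added to the language, reducing the nesting to any fixed bound has an unconditionally exponential cost. Finally, the clocked calculus with past, Until and Since is polynomially bounded on all valid temporal formulas if and only if $G$ is polynomially bounded.

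*Mathematics Subject Classification:* 03B44, 03F05, 03F20, 03F30.
*Keywords:* proof theory, temporal logic, induction, cut elimination, bounded arithmetic.

## 1 Introduction

The calculus $2_{\mathsf{LTL}}$ of Martini, Masini and Zorzi [17] treats modalities as quantifiers over *positions*, and takes its induction rule from Peano arithmetic. Its authors observe that this rule blocks cut elimination, as it does in arithmetic. They ask how far the relation with numerical induction goes, and what a syntactical consistency proof would require.

In arithmetic such questions are answered by a hierarchy: each bound on the complexity of induction formulas gives a fragment of known strength. We show that temporal induction has an exact hierarchy of this kind, namely that of *bounded* arithmetic.

Two adjustments make it visible. First, the temporal calculi are complete, so strength must be measured by the size of proofs. We allow sharing, as in extended Frege systems. Second, positions stand for numbers, but formulas cannot read these numbers. We therefore add a *clock*, that is, atoms $c_0,c_1,\dots$ holding the binary digits of the current instant. This extension is conservative. The statement $\exists\vec y\,\theta(\vec p,\vec y)$ then becomes the eventuality $\Diamond\theta(\vec p,\vec c)$, with $\vec p$ constant in time. For these statements, Theorem 5.2 gives polynomial-time translations in both directions along each row of the following table.

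| Nesting of Until in cuts | Quantified calculus | Associated arithmetic |
|---|---|---|
| none (the rules of [17]) | $G_1$ | $T^1_2$ |
| at most $k$ | $G_{k+1}$ | $T^{k+1}_2$ |
| unrestricted | $G$ | $U^1_2$ |

The unary operators may be nested freely in every row. Together they are worth one level of quantification, and each nested Until is worth one more.

The equivalence locates the complexity of witnessing, of partial cut elimination and of consistency. With an uninterpreted function in the language, it leads to an exponential lower bound on partial cut elimination (Theorem 6.3). With the past, the method also reaches arbitrary temporal formulas (Theorem 7.2).

The closest earlier work is of two kinds. Abadi [1] used clocks to relate *first-order* temporal proofs to Peano arithmetic, at the level of provability. Krajíček and Pudlák [12] introduced the calculi $G_i$, and Pudlák and Thapen [19] have recently characterised them by implicit proofs, in which a circuit describes an exponentially long derivation. Our proofs are explicit and contain no quantifiers.

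The Until hierarchy is known as a hierarchy of expressive power [6], and evaluating a quantified Boolean formula along a path that lists all assignments is a familiar idea (see [16]). What has to be shown here is that *reasoning* about this evaluation is short and needs no additional nesting. Work on the size of modal proofs has concentrated on logics such as K, S4 and their transitive relatives [8, 9], while cut-free systems for LTL replace induction by cycles [2, 15]. We know of no earlier polynomial equivalence between a temporal calculus and any $G_i$.

Sections 2 and 3 fix the systems. Section 3 also proves that the calculus with past is complete for the integers, a question left open in [17]. Sections 4 and 5 give the two translations, Section 6 applies them to cuts and consistency, and Section 7 treats arbitrary formulas.

## 2 Preliminary Notions

The calculus $G$ is the classical sequent calculus with quantifiers over propositional variables. Quantifiers are instantiated by quantifier-free formulas, and a sequent may be used several times as a premise. Free and bound variables are kept distinct, and no variable is quantified within its own scope.

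In $G_i$ the cut formulas are in $\Sigma^q_i\cup\Pi^q_i$ (see [5]). We put $G_\infty=G$ and $\infty+1=\infty$. A formula is *existential* if it is $\exists\vec y\,\theta(\vec p,\vec y)$, with $\theta$ quantifier-free and $\vec y$ possibly empty.

**Fact 2.1** ([10]). *For $1\le i<\infty$, a $G_i$-proof can be transformed in polynomial time into one whose cut formulas are prenex $\Sigma^q_i$.*

For bounded arithmetic we follow [11]. The theory $T^i_2$ has induction and minimisation for $\Sigma^b_i$ and $\Pi^b_i$ formulas, and it defines the functions computable in polynomial time with a $\Sigma^p_i$ oracle. The second-order theory $U^1_2$ has comprehension and induction for bounded first-order formulas with set parameters, and length induction for $\Sigma^{1,b}_1$ formulas.

**Fact 2.2** ([12, 14]; see [11, §9.3]). *Let $Q$ be a proof system for existential formulas, and let $i\geq1$. Suppose that $T^i_2$ (respectively $U^1_2$) proves that every formula with a $Q$-proof is true under all assignments. Then $Q$-proofs can be translated in polynomial time into $G_i$-proofs (respectively $G$-proofs).*

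We also use the standard short extended Frege proofs of the elementary laws of binary addition and comparison.

## 3 Clocked 2-sequent calculi

### 3.1 The calculi $\mathsf C_k$ and $\mathsf C^{\mathsf P}_k$

We recall the systems of [17]. A position of $2_{\mathsf{LTL}}$ is a pair $\langle n,S\rangle$ of a natural number and a finite set of tokens. The operation $\oplus$ acts by sum and union. Sequents are made of formulas $A^s$ carrying positions. The rules are the classical ones, including cut, together with

$$
\frac{\Gamma,A^{s\oplus t}\vdash\Delta}{\Gamma,(\Box A)^s\vdash\Delta}
\qquad
\frac{\Gamma\vdash A^{s\oplus x},\Delta}{\Gamma\vdash(\Box A)^s,\Delta}
\qquad
\frac{\Gamma,A^{s\oplus x}\vdash A^{s\oplus x\oplus1},\Delta}{\Gamma,A^s\vdash A^{s\oplus t},\Delta}\ \mathrm{IND}
$$

where the token $x$ does not occur in $s,\Gamma,\Delta$. The rules for $\Diamond$ are dual, and $A^{s\oplus1}$ may be replaced by $(\circ A)^s$ on either side.

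The calculus $2_{\mathsf{LTL}^{\mathsf P}}$ has positions $\langle n,S_1,S_2\rangle$ with $n\in\mathbb Z$, and

$$
\begin{aligned}
\langle n,S_1,S_2\rangle\oplus\langle j,T\rangle&=\langle n+j,\ S_1\setminus T,\ S_2\cup(T\setminus S_1)\rangle,\\
\langle n,S_1,S_2\rangle\ominus\langle j,T\rangle&=\langle n-j,\ S_1\cup(T\setminus S_2),\ S_2\setminus T\rangle .
\end{aligned}
$$

It adds the mirror images of the temporal rules, for $\blacksquare,\blacklozenge,\bullet$ and $\ominus$. It contains $2_{\mathsf{LTL}}$ through $\langle n,S\rangle\mapsto\langle n,\varnothing,S\rangle$. The two calculi are sound over $\mathbb N$ and $\mathbb Z$, respectively: tokens range over $\mathbb N$, and a position denotes $n-\sum S_1+\sum S_2$.

We add Until by the following axioms, available at every position:

$$
A\,\mathsf U\,B\leftrightarrow B\vee(A\wedge\circ(A\,\mathsf U\,B)),\qquad A\,\mathsf U\,B\to\Diamond B .
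$$

With the past we also add Since ($\mathsf S$), by the mirror axioms. The *depth* of a formula is the maximal nesting of $\mathsf U$ and $\mathsf S$ in it.

**Definition 3.1.** Let $L_i=c_0\wedge\dots\wedge c_{i-1}$ and $Z_i=\neg c_0\wedge\dots\wedge\neg c_{i-1}$, with $L_0=Z_0=\top$. The *clock axioms* are

$$\circ c_i\leftrightarrow(c_i\veebar L_i)\qquad(i\ge0),$$

where $\veebar$ is exclusive or. For $0\le k\le\infty$, the calculus $\mathsf C_k$ is $2_{\mathsf{LTL}}$ with Until and the clock axioms, restricted to formulas of depth at most $k$. The calculus $\mathsf C^{\mathsf P}_k$ is obtained in the same way from $2_{\mathsf{LTL}^{\mathsf P}}$, with Until and Since.

Every formula in a proof is a subformula of a cut formula or of a formula in the conclusion. For conclusions of depth $0$, the restriction therefore concerns only the cuts. The clock is conservative, since any model can be expanded by setting $c_i=\lfloor t/2^i\rfloor\bmod2$ at time $t$.

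A proof is a sequence of sequents whose formulas are stored in a common table of subformulas. Its *size* is the length of this representation.

**Definition 3.2.** The *eventuality sequent* of $\exists y_0\dots y_{l-1}\,\theta(\vec p,\vec y)$ is

$$
\mathrm{Ev}(\theta):\qquad \bigl(\Box(p_1\leftrightarrow\circ p_1)\bigr)^0,\dots,\bigl(\Box(p_n\leftrightarrow\circ p_n)\bigr)^0\ \vdash\ \bigl(\Diamond\theta(\vec p,c_0,\dots,c_{l-1})\bigr)^0 .
$$

### 3.2 Completeness, with and without the past

**Proposition 3.3** (completeness). *If $A$ has depth at most $k$ and is valid over $\mathbb Z$, then $\vdash A^0$ is provable in $\mathsf C^{\mathsf P}_k$ without clock axioms. The same holds for future formulas, $\mathbb N$ and $\mathsf C_k$. In particular, $2_{\mathsf{LTL}^{\mathsf P}}$ is complete for $\mathbb Z$.*

*Proof.* We use the method of [7]. Call $B$ a theorem if $\vdash B^s$ has such a proof for every $s$. Theorems are closed under propositional consequence and under prefixing $\Box,\circ,\blacksquare,\bullet$. The logical rules give the distribution and duality laws, and also

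$$\circ\neg B\leftrightarrow\neg{\circ}B,\qquad {\circ}{\bullet}B\leftrightarrow B,\qquad \Box B\to B\wedge\circ\Box B .$$

Rule IND gives $B\wedge\Box(B\to\circ B)\to\Box B$. Induction on $B\wedge\circ\Box B$ then gives the converse of the last displayed law. All mirror images are theorems too.

A *state* is a consistent conjunction containing each subformula of $A$ or its negation. Draw an edge from $\sigma$ to $\tau$ if $\sigma\wedge\circ\tau$ is consistent, or equivalently if $\bullet\sigma\wedge\tau$ is. The disjunction of all states is a theorem, so each state has a successor and a predecessor. Edges respect the unfolding laws.

Let $D$ be the disjunction of the states reachable from $\sigma$. Then $D\to\circ D$ is a theorem, and hence so is $\sigma\to\Box D$. Thus each future eventuality in $\sigma$ is met at a reachable state. The same holds backwards.

An eventuality persists until it is met. Concatenating paths, we therefore obtain through any state a two-way infinite path meeting all its eventualities. By induction on subformulas, this path is a model of its states. If $A$ is valid, no state contains $\neg A$, so $A$ is a theorem. Over $\mathbb N$, omit the backward half. ∎

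### 3.3 Derivations

In $\mathsf C_k$, to *derive* $A$ will mean to prove $\Gamma\vdash(\Box A)^0$, where $\Gamma$ is the antecedent of the eventuality sequent under consideration. In $\mathsf C^{\mathsf P}_k$ it will mean to prove $\vdash(\Box A\wedge\blacksquare A)^0$. Axioms are derived at once. **All derivations asserted below are constructed in polynomial time.**

A rule $A_1,\dots,A_r\,/\,A$ is *sound* if every model satisfying the premises at all instants satisfies $A$ at all instants.

**Lemma 3.4** (fixed rules). *Any substitution instance of a fixed sound rule may be used in derivations, at an additive polynomial cost. If the rule contains neither $\mathsf U$ nor $\mathsf S$, this does not increase the depth.*

*Proof.* The formula $\bigwedge_i\Box A_i\to\Box A$ is valid. Take its proof from Proposition 3.3, substitute, and cut. With the past, use $\Box B\wedge\blacksquare B$ in place of $\Box B$. ∎

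In particular, extended Frege reasoning is available, with shared subformulas in place of extension variables.

## 4 From quantifiers to time

### 4.1 Rigid formulas

A formula $R$ is *rigid* once $R\leftrightarrow\circ R$ has been derived. The letters $X,Y,W$ denote vectors of rigid formulas. Equality of vectors means componentwise equivalence.

Put $\mathsf MA=\Box\Diamond A$ in $\mathsf C_k$, and $\mathsf MA=\Diamond A\vee\blacklozenge A$ in $\mathsf C^{\mathsf P}_k$. Under both readings the following are sound.

- **(M1)** The rule $a\to b\ /\ \mathsf Ma\to\mathsf Mb$, and the laws $\mathsf M\top$, $\ \neg\mathsf M\bot$, $\ \mathsf M(a\vee b)\leftrightarrow\mathsf Ma\vee\mathsf Mb$, $\ \mathsf M{\circ}a\leftrightarrow\mathsf Ma$ and $\mathsf Ma\leftrightarrow\circ\mathsf Ma$.
- **(M2)** $r\leftrightarrow\circ r\ /\ \mathsf M(r\wedge a)\leftrightarrow r\wedge\mathsf Ma$.
- **(M3)** $\mathsf Ma\to\mathsf M\bigl(a\wedge(b\leftrightarrow\mathsf M(a\wedge b))\bigr)$.
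- **(M4)** $a\wedge\neg e\to\circ a\wedge\neg l,\ \ \Diamond l\ \ /\ \ \mathsf Ma\to\mathsf M(a\wedge e)$.

For (M3), distinguish whether $\mathsf M(a\wedge b)$ holds. For (M4), $a$ persists until $e$ occurs, and $e$ occurs no later than the next $l$.

Formulas $\mathsf MA$ are rigid, as are Boolean combinations of rigid formulas. Rigid vectors will play the role of Hilbert's $\varepsilon$-terms.

**Lemma 4.1** (choice). *For a formula $A$ and a vector of formulas $\vec B$, there is a rigid $W$ for which we derive $\mathsf MA\to\mathsf M(A\wedge\vec B=W)$. The depth does not increase.*

*Proof.* Put $A_0=A$, $\ W_i=\mathsf M(A_{i-1}\wedge B_i)$ and $A_i=A_{i-1}\wedge(B_i\leftrightarrow W_i)$. Then (M3) gives $\mathsf MA_{i-1}\to\mathsf MA_i$. Each step adds a constant number of subformulas. ∎

### 4.2 Reading the clock

Propositional reasoning from the clock axioms gives $L_i\leftrightarrow\circ Z_i$. It also shows that, under $\neg L_i$, the binary number $c_{i-1}\dots c_0$ increases by one and the higher digits are unchanged. The sound rule

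$$\circ c\leftrightarrow(c\veebar l),\ \ \Diamond l\ \ /\ \ \Diamond(l\wedge c)$$

yields $\Diamond L_i$ in $i$ steps.

Fix a number $m$ of digits. For $X$ of length $r$, and $r+q\le m$, put

$$
[X]=\bigwedge_{i=1}^r(c_{m-i}\leftrightarrow X_i),\qquad
@X=[X]\wedge Z_{m-r},\qquad
\langle X\rangle A=\mathsf M(@X\wedge A),
$$

$$\mathsf E_{r,q}B=\neg L_{m-r}\ \mathsf U\ (Z_{m-r-q}\wedge B).$$

Thus $@X$ says that the clock shows $X$ followed by zeros. At such an instant, $\mathsf E_{r,q}$ quantifies existentially over the next $q$ digits.

**Lemma 4.2** (sweep). *For rigid $X,Y$ of lengths $r,q$ we derive:*

1. $\mathsf M@X$;
2. $\langle X\rangle\mathsf E_{r,q}B\to\mathsf M([X]\wedge Z_{m-r-q}\wedge B)$;
3. $\langle X\rangle\neg\mathsf E_{r,q}B\to\langle XY\rangle\neg B$.

*The only Until axiom used is the unfolding of $\mathsf E_{r,q}B$, in (2) and (3).*

*Proof.* Write $i=m-r$ and $E=\mathsf E_{r,q}B$. We have $[X]\wedge\neg L_i\to\circ[X]$. For (2), apply (M4) with $a=[X]\wedge E$, $\ e=Z_{i-q}\wedge B$ and $l=L_i$.

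For (3), let $g$ say that the number $c_{i-1}\dots c_0$ is at most $Y0\dots0$, and let $e$ say that they are equal. We derive

$$Z_i\to g,\qquad g\wedge\neg e\to\circ g\wedge\neg L_i.\tag{$*$}$$

Unfolding gives $\neg E\wedge\neg L_i\to\circ\neg E$. So (M4) applies with $a=[X]\wedge g\wedge\neg E$ and $l=L_i$. The formula $a\wedge e$ implies $@(XY)$, and by unfolding it implies $\neg B$.

For (1), $\Diamond L_m$ gives $\mathsf MZ_m$. Use $(*)$ with $i=m$ and $X$ in place of $Y$, and apply (M4) with $a=g$. ∎

### 4.3 Translating formulas

A *block* is a maximal string of adjacent quantifiers of the same kind. The *rank* of a quantified Boolean formula is its maximal nesting of blocks.

A *layout* for $C$ is a list $u=u_1\dots u_r$ of distinct variables containing those free in $C$ and none bound in $C$. Define $C^u$ by sending $u_i$ to $c_{m-i}$, commuting with connectives, and putting, for a block $\vec y$ of length $q$,

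$$(\exists\vec y\,D)^u=\mathsf E_{r,q}\,D^{u\vec y},\qquad(\forall\vec y\,D)^u=\neg(\exists\vec y\,\neg D)^u .$$

We take $m$ at least as large as all layouts that occur. The depth of $C^u$ is the rank of $C$. Put $\|C\|^u_X=\langle X\rangle C^u$. For quantifier-free $B$, write $B[X]$ for the result of replacing $u$ by $X$.

The same clock value occurs at many instants, and different layouts send the same assignment to different clock values. The next lemma compares these evaluations by passing witnesses from one to the other.

**Lemma 4.3** (comparison). *Let $C$ have rank at most $k$, and let $\sigma,\tau$ substitute quantifier-free formulas for its free variables, without capture. Let $u,v$ be layouts for $C\sigma,C\tau$, with corresponding rigid vectors $X,Y$ of depth at most $k$. Let $\mathit{Eq}$ be the conjunction of $\sigma(z)[X]\leftrightarrow\tau(z)[Y]$ over the free variables $z$ of $C$. In depth $k$ we derive*

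$$\neg\bigl(\mathit{Eq}\wedge\langle X\rangle(C\sigma)^u\wedge\langle Y\rangle\neg(C\tau)^v\bigr).$$

*Proof.* By recursion on $C$. For a variable $z$, (M2) turns the last two conjuncts into $\sigma(z)[X]$ and $\neg\tau(z)[Y]$. Constants and connectives are handled by (M1). The two sides are exchanged under a negation or on the left of an implication.

Let $C=\exists\vec y\,D$. Lemmas 4.2(2) and 4.1 give a rigid $W$ such that

$$\langle X\rangle(C\sigma)^u\to\langle XW\rangle(D\sigma)^{u\vec y}.$$

For the same $W$, Lemma 4.2(3) gives

$$\langle Y\rangle\neg(C\tau)^v\to\langle YW\rangle\neg(D\tau)^{v\vec y}.$$

Apply the recursion to $D$, with $\sigma,\tau$ fixing $\vec y$. A universal block is treated with the sides exchanged. Each subformula occurrence causes one recursive call, so the construction is polynomial. ∎

By Lemma 4.2(1), at least one of $\langle X\rangle C^u$ and $\langle X\rangle\neg C^u$ holds. By Lemma 4.3, at most one does. Hence $\|\cdot\|^u_X$ commutes with all connectives, and we derive

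$$\mathit{Eq}\to\bigl(\|C\sigma\|^u_X\leftrightarrow\|C\tau\|^v_Y\bigr).\tag{Inv}$$

### 4.4 Translating proofs

An outermost existential block needs no Until, which accounts for the shift from $k$ to $k+1$. Call $A$ *admissible* if $A=\exists\vec y\,D$, where $\vec y$ is its maximal, possibly empty, leading existential block and $D$ has rank at most $k$.

Fix a $G$-proof made of admissible formulas, and let $u$ list its free variables. For a rigid vector $X$ of the same length, put

$$V_A(X)=\mathsf M\bigl([X]\wedge Z_{m-|u|-|\vec y|}\wedge D^{u\vec y}\bigr).$$

Rigid vectors are never placed under an Until in this section. All formulas therefore have depth at most $k$, provided the initial $X$ does.

**Lemma 4.4.** *For admissible formulas we derive the following.*

1. *$\|D\|^{u\vec y}_{XY}\to V_A(X)$ for every rigid $Y$, and $V_A(X)\to\|D\|^{u\vec y}_{XW}$ for some rigid $W$.*
2. *$V_A(X)\leftrightarrow\|A\|^u_X$, if $A$ has rank at most $k$.*
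3. *Agreement of $X$ and $X'$ on the free variables of $A$ implies $V_A(X)\leftrightarrow V_A(X')$.*
4. *$V_{A(B)}(X)\to V_{\exists zA(z)}(X)$ for quantifier-free $B$. If $b$ is not free in $\exists zA(z)$, then $V_{\exists zA(z)}(X)\to V_{A(b)}(X')$ for some rigid $X'$ differing from $X$ only at $b$.*
5. *The duals of (4), for $\forall$.*

*Proof.* (1) follows from (M1) and Lemma 4.1.

(2) is trivial for an empty block. Otherwise, right to left is Lemma 4.2(2). Conversely, $V_A(X)$ gives $\|D\|^{u\vec y}_{XW}$, which contradicts $\neg\|A\|^u_X$ by Lemma 4.2(3).

(3) follows from (1) and (Inv).

For (4), write $A(z)=\exists\vec y\,D(z)$. By (1) and (Inv) we have the chain of implications

$$V_{A(B)}(X)\ \Rightarrow\ \|D(B)\|^{u\vec y}_{XW}\ \Rightarrow\ \|D(z)\|^{uz\vec y}_{X,B[X],W}\ \Rightarrow\ V_{\exists zA(z)}(X).$$

For the second claim, (1) gives $w,W$ with $V_{\exists zA(z)}(X)\to\|D(z)\|^{uz\vec y}_{XwW}$. Let $X'$ have $w$ at $b$, and apply (Inv) and (1).

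For (5), an admissible formula $\forall z\vec y\,D$ has rank at most $k$. By (2), its value is the negation of that of $\exists z\vec y\,\neg D$. The same holds for its instances, so (4) applies. ∎

For a sequent $S=(\Gamma\vdash\Delta)$, let $F_S(X)=\bigwedge_{A\in\Gamma}V_A(X)\wedge\bigwedge_{A\in\Delta}\neg V_A(X)$. This says that $X$ falsifies $S$.

**Proposition 4.5.** *From a $G$-proof of $S$ made of admissible formulas, and a rigid $X$ of depth at most $k$, we derive $\neg F_S(X)$ in depth $k$.*

*Proof.* We carry out the usual search for a false initial sequent inside the temporal calculus. Let the proof be $S_1,\dots,S_N$, and write $F_j$ for $F_{S_j}$. For each $j$ and rigid $Y$ there is a rigid $Y'$ with

$$F_j(Y)\to\bigvee_{i<j}F_i(Y').$$

For an initial sequent, $F_j(Y)$ is refutable. For cut and the structural rules take $Y'=Y$. For the connective rules do the same, using Lemma 4.4(2). For the quantifier rules use Lemma 4.4(3)–(5).

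Put $X^N=X$. Define $X^{j-1}$ componentwise as "if $F_j(X^j)$ then $(X^j)'$ else $X^j$". Lemma 4.4(3) gives

$$\bigvee_{i\le j}F_i(X^j)\to\bigvee_{i<j}F_i(X^{j-1}).$$

These $N$ implications refute $F_N(X)$. Each stage treats the components of $X^j$ as shared subformulas whose rigidity is already derived. Its cost is therefore polynomial in the given proof. ∎

**Theorem 4.6** (simulation). *A $G_{k+1}$-proof of $\exists\vec y\,\theta$ can be translated in polynomial time into a $\mathsf C_k$-proof of $\mathrm{Ev}(\theta)$.*

*Proof.* For finite $k$, Fact 2.1 lets us assume that every formula is a quantifier-free instance of a subformula of a prenex $\Sigma^q_{k+1}$ formula, and so is admissible. For $k=\infty$ every formula is admissible.

Let $X$ assign each $p_i$ to itself and $\bot$ to the other free variables. It is rigid by the antecedent of $\mathrm{Ev}(\theta)$. Proposition 4.5, Lemma 4.4(1) and (M2) give a rigid $W$ for which $\theta(\vec p,W)$ is derived.

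Apply Lemma 4.2(1) to a vector of length $m$ that puts $W$ on the digits $c_0,\dots,c_{l-1}$. We obtain $\Box\Diamond\theta(\vec p,\vec c)$, and hence $\mathrm{Ev}(\theta)$. ∎

## 5 Soundness in bounded arithmetic

A proof sees only finitely many digits of the clock, so we may interpret it on a cycle. On a cycle, $\Box A$ and $\blacksquare A$ have the same value at all instants. This is why nesting them adds no strength.

**Theorem 5.1** (soundness). *For finite $k$, the theory $T^{k+1}_2$ proves: if $\mathrm{Ev}(\theta)$ has a $\mathsf C^{\mathsf P}_k$-proof, then $\exists\vec y\,\theta$ is true under all assignments. For $k=\infty$ this is provable in $U^1_2$.*

*Proof.* We argue in the theory. Fix a proof $\Pi$, an assignment to $\vec p$, and a length $m$ exceeding both $|\vec y|$ and the size of $\Pi$. Instants are integers modulo $2^m$. For $i<m$, the atom $c_i$ is the $i$-th digit of the instant. The atoms $\vec p$ keep their assigned values, and all other atoms are false.

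*Truth.* Let $k$ be finite. Let $w$ be a string with one bit for each subformula beginning with $\Box,\Diamond,\blacksquare$ or $\blacklozenge$. For $j\le k$, define the value $\mathrm{Tr}_j(A,t,w)$ of a formula of depth at most $j$ as follows.

- Subformulas indexed by $w$ are read off $w$.
- Connectives are evaluated as usual, and $\circ,\bullet$ shift the instant.
- For $B\,\mathsf U\,C$, find the least $d<2^m$ such that $C$ or $\neg B$ holds at $t+d$. Return the value of $C$ there, or false if there is no such $d$. Since is treated symmetrically.

The first two clauses require a table of values of subformulas at the instants $t-m,\dots,t+m$ only. The third is a binary search with existential queries about $\mathrm{Tr}_{j-1}$. Thus $\mathrm{Tr}_0$ is polynomial time, and $\mathrm{Tr}_j$ is polynomial time with a $\Sigma^p_j$ oracle. In the theory, $\mathrm{Tr}_k$ is $\Delta^b_{k+1}$ and satisfies its defining clauses.

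Now fix the bits of $w$, subformulas first. The bit for $\Box A$ or $\blacksquare A$ says whether $A$ holds at all instants. The bit for $\Diamond A$ or $\blacklozenge A$ says whether $A$ holds at some instant. Each bit depends only on earlier ones and costs one $\Sigma^p_{k+1}$ query. Hence $T^{k+1}_2$ proves that $w$ exists.

*Rules.* Assign instants to tokens, and evaluate positions as in Section 3.1, modulo $2^m$. We show by induction on $j$ that the first $j$ sequents of $\Pi$ hold under all such assignments. With $w$ as a parameter, this statement is $\Pi^b_{k+1}$.

The clock axioms hold by binary addition. The unfolding of $B\,\mathsf U\,C$ is immediate unless $B\wedge\neg C$ holds at $t$. In that case the searches from $t$ and $t+1$ stop at the same instant or both fail. The other Until axiom is immediate, and Since is symmetric.

The classical rules, the rules for $\circ,\bullet$ and the modal rules without an eigentoken follow directly from the truth clauses. If $x$ is fresh, varying its value makes $s\oplus x$ and $s\ominus x$ range over all instants without affecting the context. This justifies the remaining modal rules.

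For IND, suppose that $\Gamma$ is true and $\Delta$ false. The premise then says that, at every instant, the truth of $A$ passes to the next instant. By $\Delta^b_{k+1}$ induction, if $A$ holds at $s$ it holds everywhere. The mirror rule is symmetric.

The antecedent of $\mathrm{Ev}(\theta)$ is true. So $\theta(\vec p,\vec c)$ holds at some instant, whose digits give the witness.

For $k=\infty$, construct the set of true pairs $(A,t)$ one subformula at a time, by the same clauses. Each step is a bounded comprehension, and $\Sigma^{1,b}_1$ length induction iterates it. The rest of the argument uses bounded induction with this set as a parameter. ∎

Theorem 4.6, the inclusion of $\mathsf C_k$ in $\mathsf C^{\mathsf P}_k$, Theorem 5.1 and Fact 2.2 now give the main result.

**Theorem 5.2** (equivalence). *Fix $0\le k\le\infty$. For existential formulas $\exists\vec y\,\theta$, the following can be computed from one another in polynomial time:*

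1. *a $G_{k+1}$-proof of $\exists\vec y\,\theta$;*
2. *a $\mathsf C_k$-proof of $\mathrm{Ev}(\theta)$;*
3. *a $\mathsf C^{\mathsf P}_k$-proof of $\mathrm{Ev}(\theta)$.*

## 6 On cuts and consistency

### 6.1 Consequences of the equivalence

The *witnessing problem* for a calculus asks, given a proof of $\exists\vec y\,\theta$ (or of $\mathrm{Ev}(\theta)$) and values for $\vec p$, for a satisfying $\vec y$. For $G_1$ it is complete for the class PLS of polynomial local search problems [4, 5]. Theorem 5.2 therefore gives:

**Corollary 6.1.**

1. *The witnessing problems for $\mathsf C_k$, $\mathsf C^{\mathsf P}_k$ and $G_{k+1}$ are polynomial-time equivalent. For $k=0$ they are PLS-complete.*
2. *Let $j<k\le\infty$. Cuts in clocked proofs of eventuality sequents can be reduced from depth $k$ to depth $j$ in polynomial time if and only if $G_{j+1}$ polynomially simulates $G_{k+1}$ on existential formulas.*

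Without the clock, consistency needs no ordinal analysis. Erase positions and unary temporal operators, and replace $A\,\mathsf U\,B$ and $A\,\mathsf S\,B$ by $B$. Every proof then becomes a classical one. The clock axioms do not survive this erasure, and with them consistency has arithmetical content.

**Corollary 6.2** (consistency). *For finite $k$, the theory $T^{k+1}_2$ proves the consistency of $\mathsf C^{\mathsf P}_k$, and $U^1_2$ proves that of $\mathsf C^{\mathsf P}_\infty$. If $T^i_2$ proves the consistency of $\mathsf C_k$, where $i\ge1$ and $k\le\infty$, then $G_i$ polynomially simulates $G_{k+1}$ on quantifier-free tautologies.*

*Proof.* The first claim is contained in the proof of Theorem 5.1.

For the second, suppose that $\theta(\vec p)$ is false under an assignment and that $\mathrm{Ev}(\theta)$ has a proof. Substitute the assignment in that proof. The antecedent becomes provable, and $\Diamond\theta$ is refuted by evaluating $\theta$. This construction of a proof of the empty sequent is formalisable in $S^1_2$. So consistency implies soundness for quantifier-free formulas. Apply Fact 2.2 and Theorem 4.6. ∎

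### 6.2 An exponential lower bound

We do not separate the calculi $G_i$. An unconditional separation is available once an uninterpreted function is added.

Extend the language by $n$-ary connectives $f=(f_1,\dots,f_n)$, which do not count towards depth. Add the axioms

$$\vec A=\vec B\to f(\vec A)=f(\vec B),\qquad \circ f(\vec A)=f(\circ\vec A).$$

Call the resulting calculi $\mathsf C_k[f]$ and $\mathsf C^{\mathsf P}_k[f]$. Note that $f$ preserves rigidity. With $y=c_{n-1}\dots c_0$ and $z=c_{2n-1}\dots c_n$, consider the sequent of depth $0$

$$\mathrm{PHP}_n:\qquad\vdash\Bigl(\Diamond\bigl(f(y)=0\ \vee\ (y\ne z\wedge f(y)=f(z))\bigr)\Bigr)^0 .$$

A *$j$-period* is an interval of $2^j$ instants beginning with $Z_j$ and ending with $L_j$. The formula

$$\mathrm{End}_jB=\neg L_j\,\mathsf U\,(L_j\wedge B)$$

gives the value of $B$ at the end of the current $j$-period. By fixed rules with premise $\Diamond L_j$, this operator is monotone, commutes with connectives and fixes rigid formulas.

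**Theorem 6.3.** *The sequents $\mathrm{PHP}_n$ have $\mathsf C_\infty[f]$-proofs of size $n^{O(1)}$. For every finite $k$ there is $\varepsilon>0$ such that, for large $n$, all their $\mathsf C^{\mathsf P}_k[f]$-proofs have size at least $2^{\varepsilon n}$.*

*Proof. Lower bound.* Interpret $f$ by an oracle $\alpha$. The proof of Theorem 5.1 goes through in $T^{k+1}_2(\alpha)$.

Fix a proof of $\mathrm{PHP}_n$ of size $s\ge n$, and apply the Paris–Wilkie translation [11, §9.1] to this instance of soundness. We get a Frege proof, of size $2^{s^{O(1)}}$ and of alternation depth depending only on $k$, that the function coded by $\alpha$ has a zero or a collision.

Replace each bit of $\alpha$ by the corresponding disjunction of pigeon variables. This gives a constant-depth proof of the functional pigeonhole principle for $2^n$ pigeons and $2^n-1$ holes. By [13, 18], such proofs have size at least $2^{2^{\delta n}}$, with $\delta>0$ depending only on the depth. The bound follows.

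*Upper bound.* We count, as in [3]. Take $m=n$. For a formula $A$, define binary numbers $\#_jA$ of $j+1$ digits by

$$\#_0A=A,\qquad\#_{j+1}A=\#_jA+\mathrm{End}_j({\circ}\#_jA).$$

At the start of a $j$-period, $\#_jA$ counts the instants of that period satisfying $A$. Since $\mathrm{End}_j{\circ}$ commutes with Boolean circuits, induction on $j$ derives

$$\#_j\top=2^j,\qquad\#_jA=\#_j(A\wedge B)+\#_j(A\wedge\neg B).$$

In the same way, from $R\to(A\leftrightarrow B)$ with $R$ rigid we derive $R\to\#_jA=\#_jB$.

For a rigid $W$ of length $i$, let $A_W$ say that $f(y)$ begins with $W$. Let $\delta_W$ be $1$ if all digits of $W$ are zero, and $0$ otherwise. Put

$$H_W=Z_n\wedge(\#_nA_W+\delta_W>2^{n-i}).$$

We derive $\mathsf MH_W$ for empty $W$, and $H_W\to H_{W\bot}\vee H_{W\top}$ for $i<n$. Appending the rigid digit $\mathsf MH_{W\top}$ to $W$ therefore preserves $\mathsf MH_W$. After $n$ steps, write $A$ for $f(y)=W$. Lemma 4.1 gives a rigid number $K$ with

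$$\mathsf M(Z_n\wedge\#_nA=K),\qquad K+\delta_W\ge2 .$$

We next locate the preimages. For rigid $X$ of length $n-j-1$ and rigid $J$, choose values $J_0,J_1$ for the two summands of $\#_{j+1}A$. We derive

$$\langle X\rangle(\#_{j+1}A=J)\to J=J_0+J_1\wedge\langle X\bot\rangle(\#_jA=J_0)\wedge\langle X\top\rangle(\#_jA=J_1).$$

For the last conjunct, (M4) carries $[X\bot]$ to the end of its $j$-period, and the next instant satisfies $@(X\top)$.

Descend twice from the empty vector, always entering a half with positive count. The first descent prefers the left half and the second the right. Use the same $J_0,J_1$ for both while their vectors agree. During that time their common count remains $K$.

The descents end in rigid $Y,Y'$ with $f(Y)=f(Y')=W$. Final counts are at most $1$, so $K\ge2$ implies $Y\ne Y'$. Otherwise $W=0$. Lemma 4.2(1), with $2n$ digits and the vector $Y'Y$, concludes the proof. ∎

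## 7 Arbitrary formulas: using the past

So far, only the clock has changed with time. We now treat arbitrary temporal formulas in $\mathsf C^{\mathsf P}_\infty$, where $A\to\mathsf MA$ is available.

This allows us to *name* the current value of a vector $\vec B$. To derive $A$, it suffices to derive $\vec B=W\to A$, where $W$ is given by Lemma 4.1 for $\neg A$ and $\vec B$. Indeed, we then obtain $\neg\mathsf M\neg A$.

Evaluating a quantified formula on one state takes a whole $m$-period, during which the state may change exponentially often. Nevertheless, quantified invariants can be used.

**Lemma 7.1** (quantified invariants). *Let $T$ be Boolean, and suppose that $T(\vec C,\circ\vec C)$ is derived. Suppose we are given a $G$-proof of $P(\rho,\sigma),T(\sigma,\tau)\vdash P(\rho,\tau)$, where $\rho,\sigma,\tau$ are vectors of variables. Write $P[R,X]=\|P\|^{\rho\sigma}_{RX}$. Then for rigid $R,X,Y$ we derive*

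$$\vec C=X\wedge\Diamond(\vec C=Y)\wedge P[R,X]\to P[R,Y].$$

*Proof.* Fix $m$ large enough for the given proof, and abbreviate $P[R,X]$ to $P[X]$. Each numbered claim below is derived for arbitrary rigid $X,Y$.

Let $\mathrm{Step}(X,Y)=\mathsf M(\vec C=X\wedge\circ\vec C=Y)$. It implies $T(X,Y)$, so Proposition 4.5, Lemma 4.4(2) and (Inv) give

$$\mathrm{Step}(X,Y)\wedge P[X]\to P[Y].\tag1$$

*Within a period.* Put $O_j(X,Y)=\mathsf M\bigl(\vec C=X\wedge(\neg L_j\,\mathsf U\,\vec C=Y)\bigr)$. This says that $X$ and then $Y$ occur in one $j$-period. Use Lemma 4.1 to choose values $W,W'$ for $\mathrm{End}_j\vec C$ and $\mathrm{End}_j{\circ}\vec C$ at an instant witnessing $O_{j+1}(X,Y)$. We derive

$$O_{j+1}(X,Y)\to O_j(X,Y)\vee\bigl(O_j(X,W)\wedge\mathrm{Step}(W,W')\wedge O_j(W',Y)\bigr).$$

This uses one fixed rule, whose premises are $\Diamond L_j$ and the clock axiom for $c_j$. The rule is sound because, of two consecutive instants satisfying $L_j$, one satisfies $L_{j+1}$.

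Call $(X,Y)$ *$j$-bad* if $O_j(X,Y)\wedge P[X]\wedge\neg P[Y]$. Define a rigid pair to be $(X,Y)$ if $O_j(X,Y)$, otherwise $(X,W)$ if $\neg P[W]$, and otherwise $(W',Y)$. By (1), if $(X,Y)$ is $(j+1)$-bad then the new pair is $j$-bad. No pair is $0$-bad, since $O_0(X,Y)$ implies $X=Y$. In $m$ steps we obtain

$$O_m(X,Y)\wedge P[X]\to P[Y].\tag2$$

*An induction formula.* Let $\vec N=\mathrm{End}_m\vec C$, and put

$$D=@(R\vec N)\wedge P^{\rho\sigma},\qquad I=(\neg L_m\,\mathsf U\,D)\vee(\neg Z_m\,\mathsf S\,D).$$

Here $@$ is applied to a vector that need not be rigid. The formula $I$ says that $D$ holds somewhere in the current $m$-period. We claim

$$\vec N=X\to(I\leftrightarrow P[X]).\tag3$$

This follows by one fixed sound rule from the following derived facts.

- $\Diamond L_m$, $\ \blacklozenge L_m$ and $L_m\leftrightarrow\circ Z_m$. The second is derived like the first.
- $\neg L_m\to(\vec N=X\leftrightarrow\circ(\vec N=X))$, so the hypothesis holds throughout the period.
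- $Z_m\to\neg L_m\,\mathsf U\,@(RX)$, by $(*)$ in Lemma 4.2, so each period contains the required clock value.
- $\vec N=X\to(D\leftrightarrow @(RX)\wedge P[X])$, by Lemma 4.3 and the law $A\to\mathsf MA$.

*Across periods.* Naming $\vec N$ and using (2) and (3), we get

$$\vec C=X\wedge P[X]\to I.\tag4$$

Naming $\vec C$ and $\circ\vec C$, and using (3), (1) and (2) in this order, we get

$$I\wedge L_m\wedge\circ(\neg L_m\,\mathsf U\,\vec C=Y)\to P[Y].\tag5$$

To derive $I\to\circ I$, name $\circ\vec N$ by $W$ and assume $I$. If $\neg L_m$, then $\vec N=W$, and (3) gives $P[W]$. If $L_m$, then (5) gives $P[W]$. In both cases (3) gives $\circ I$. Temporal induction now yields $I\to\Box I$.

Finally, the formula $\Diamond b\to(\neg l\,\mathsf U\,b)\vee\Diamond(l\wedge\circ(\neg l\,\mathsf U\,b))$ is valid. Take $b=(\vec C=Y)$ and $l=L_m$. In the first case the lemma follows from (2). In the second it follows from (4), $I\to\Box I$ and (5). ∎

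**Theorem 7.2.** *The following are equivalent.*

1. *Every valid quantified Boolean formula has a $G$-proof of polynomial size.*
2. *Every temporal formula without clock atoms that is valid over $\mathbb Z$ has a $\mathsf C^{\mathsf P}_\infty$-proof of polynomial size.*

*Proof.* $(1)\Rightarrow(2)$. Let $A$ be valid, and let $\vec C$ list its subformulas. A state is a truth assignment to this list. Let $T(\sigma,\tau)$ express the Boolean laws, the clauses for $\circ,\bullet$ and the unfolding laws between consecutive states.

For each future eventuality, let $F_i(\sigma)$ say that it is absent or met in $\sigma$. Define $F'_i$ likewise for the past, and include $\top$ in both lists. Fixed rules derive $T(\vec C,\circ\vec C)$, $\ \Box\Diamond F_i(\vec C)$ and $\blacksquare\blacklozenge F'_i(\vec C)$.

Let $P(\rho,\sigma)$ be a quantified formula of polynomial size, obtained by repeated squaring, saying that a nonempty $T$-path leads from $\rho$ to $\sigma$. The sequent $T(\rho,\sigma)\vdash P(\rho,\sigma)$ and the sequent of Lemma 7.1 are valid. Moreover, the conjunction

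$$
\neg\sigma_A\wedge\bigwedge_{i,j}\bigl(F_i(\tau_i)\wedge P(\sigma,\tau_i)\wedge P(\tau_i,\tau_j)\bigr)\wedge\bigwedge_{i,j}\bigl(F'_i(\rho_i)\wedge P(\rho_i,\sigma)\wedge P(\rho_i,\rho_j)\bigr)\tag6
$$

is unsatisfiable. A solution would give a two-way path through $\sigma$ meeting all eventualities, and hence a countermodel to $A$. By assumption, these three facts have short $G$-proofs. Fix $m$ large enough for all three.

Naming $\circ\vec C$, we obtain from the first two proofs and Lemma 7.1

$$\vec C=X\wedge\circ\Diamond(\vec C=Y)\to P[X,Y].\tag7$$

Choose a rigid $X$ with $\mathsf M\neg A\to\mathsf M(\neg A\wedge\vec C=X)$. Laws (M1)–(M3), and hence Lemma 4.1, also hold over $\mathbb Z$ for $\Box\Diamond$ and $\blacksquare\blacklozenge$. So there are rigid $Y_i,Y'_i$ for which we derive

$$\Box\Diamond(F_i(\vec C)\wedge\vec C=Y_i),\qquad\blacksquare\blacklozenge(F'_i(\vec C)\wedge\vec C=Y'_i).$$

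By (7), $\mathsf M\neg A$ implies that these vectors satisfy (6). Proposition 4.5 refutes this, so $A$ is derived.

$(2)\Rightarrow(1)$. Let $\exists\vec y\,\theta$ be valid. In $\mathrm{Ev}(\theta)$, replace $c_0,\dots,c_{l-1}$ by fresh atoms, and add their boxed clock equations as hypotheses. The resulting implication is valid and has no clock atoms, so it has a short proof. Substituting the clock back gives a short proof of $\mathrm{Ev}(\theta)$. By Theorem 5.2, all valid existential formulas have short $G$-proofs.

Temporal validity is PSPACE-hard [20], so (2) also implies $\mathrm{NP}=\mathrm{PSPACE}$. Let $A$ be a valid quantified Boolean formula. For each subformula $D(\vec z)$ there are then Boolean formulas $Y_D,N_D$ of polynomial size such that $D$ is equivalent to $\exists\vec w\,Y_D(\vec z,\vec w)$ and $\neg D$ to $\exists\vec w\,N_D(\vec z,\vec w)$. The totality statement $\exists\vec w\,(Y_D\vee N_D)$ is existential and valid, so it has a short proof.

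We prove $Y_D\vdash D$ and $N_D,D\vdash$ by recursion on $D$. For $D=\exists yE$, the sequents

$$Y_D(\vec z,\vec w),\,N_E(\vec z,\bot,\vec w'),\,N_E(\vec z,\top,\vec w'')\vdash\qquad\text{and}\qquad N_D(\vec z,\vec w),\,Y_E(\vec z,y,\vec w')\vdash$$

are quantifier-free and valid, so they have short proofs. Combine them with totality for $E$ and the two sequents already proved for $E$. Instances of proved sequents are obtained by quantifier rules and cut, at an additive polynomial cost. Universal quantifiers are dual, and atoms and connectives use the analogous tautologies.

Finally, the sequent $N_A\vdash$ is quantifier-free and valid. Together with totality and $Y_A\vdash A$, it gives a short proof of $A$. ∎

## 8 Conclusions and Future Work

For clocked eventualities, the analogy drawn in [17] between temporal and numerical induction is an exact correspondence. The Until-free calculi have the strength of $G_1$, and the Until hierarchy on cuts is the hierarchy $G_1,G_2,\dots$ of bounded arithmetic. With the past and unrestricted nesting, polynomial boundedness for the whole logic is the same problem as for $G$.

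Three questions remain. Our rigid witnesses rely on sharing, and it would be useful to know how much of Theorem 5.2 survives when formulas are written as trees. Lemma 7.1 carries information forwards in time, and we do not know whether Theorem 7.2 holds for the future calculus alone. Finally, although the clock is conservative, we do not know the cost of eliminating it from proofs.

## References

1. M. Abadi. The power of temporal proofs. *Theoret. Comput. Sci.* 65 (1989).
2. K. Brünnler and M. Lange. Cut-free sequent systems for temporal logic. *J. Log. Algebr. Program.* 76 (2008).
3. S. R. Buss. Polynomial size proofs of the propositional pigeonhole principle. *J. Symbolic Logic* 52 (1987).
4. S. R. Buss and J. Krajíček. An application of Boolean complexity to separation problems in bounded arithmetic. *Proc. London Math. Soc.* 69 (1994).
5. S. Cook and T. Morioka. Quantified propositional calculus and a second-order theory for NC¹. *Arch. Math. Logic* 44 (2005).
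6. K. Etessami and T. Wilke. An Until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Inform. and Comput.* 160 (2000).
7. D. Gabbay, A. Pnueli, S. Shelah and J. Stavi. On the temporal analysis of fairness. *POPL* (1980).
8. P. Hrubeš. Lower bounds for modal logics. *J. Symbolic Logic* 72 (2007).
9. E. Jeřábek. On the proof complexity of logics of bounded branching. arXiv:2004.11282 (2020).
10. E. Jeřábek and P. Nguyen. Simulating non-prenex cuts in quantified propositional calculus. *Math. Log. Q.* 57 (2011).
11. J. Krajíček. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press, 1995.
12. J. Krajíček and P. Pudlák. Quantified propositional calculi and fragments of bounded arithmetic. *Z. Math. Logik Grundlag. Math.* 36 (1990).
13. J. Krajíček, P. Pudlák and A. Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Structures Algorithms* 7 (1995).
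14. J. Krajíček and G. Takeuti. On bounded $\Sigma^1_1$ polynomial induction. In *Feasible Mathematics*, Birkhäuser, 1990.
15. T. S. Lyon and L. Zenger. Non-wellfounded and cyclic proofs for LTL: A syntactic correspondence with linear nested sequents. arXiv:2606.03413 (2026).
16. N. Markey and Ph. Schnoebelen. Model checking a path. *CONCUR* (2003).
17. S. Martini, A. Masini and M. Zorzi. A journey in modal proof theory: From minimal normal modal logic to discrete linear temporal logic. arXiv:2001.02029 (2020).
18. T. Pitassi, P. Beame and R. Impagliazzo. Exponential lower bounds for the pigeonhole principle. *Comput. Complexity* 3 (1993).
19. P. Pudlák and N. Thapen. Quantified propositional calculi and narrow implicit proofs. arXiv:2606.10535 (2026).
20. A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32 (1985).
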